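\documentclass[reqno]{llncs}
\usepackage[margin=1.4in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\renewenvironment{proof}{{\bfseries Proof.}}{\hspace*{\fill}$\blacksquare$\vspace{5pt}}
\newcommand{\Visit}{\mathsf{visit}}
\newcommand{\Up}{\mathsf{up}}
\newcommand{\Down}{\mathsf{down}}
\newcommand{\Read}{\mathsf{read}}

\begin{document}

\title{On Pivot Rules for the Preflow-Push Algorithm:\\ Below the Highest-Label Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The generic Preflow-Push Algorithm for max flow problems leaves two choices open in each iteration: an active node and an admissible arc. Borgwardt and Morrison showed that its runs are circuit walks in a pseudoflow polyhedron, so a way of making these choices is a pivot rule, and the pushes are its pivots. Since 1989, the best bound for such a rule on networks with $n$ nodes and $m$ arcs has been the $O(n^2\sqrt m)$ bound for the highest-label rule.

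We give a deterministic rule that needs only $O(n^{5/3}m^{2/3})$ pushes and runs in the same time. This is an improvement whenever $m=o(n^2)$; for sparse networks, the exponent drops from $5/2$ to $7/3$. The push and relabel operations are unchanged, the capacities are arbitrary, and the only data structures are lists and a stack.

We also prove that no choice of nodes alone can achieve this. We construct networks with $O(n)$ arcs on which the standard current-arc implementation performs $\Omega(n^{5/2})$ pushes for \emph{every} order of the active nodes. Thus, on sparse networks, the highest-label rule is worst-case optimal among all node selection rules, even randomized or computationally unbounded ones, and is beaten by a polynomial factor once the rule also selects the arc.
\end{abstract}

\section{Introduction}

Many combinatorial algorithms are schemes that prescribe which steps are allowed and leave the choice among them to a rule. As for the Simplex method, one then wants to know how few steps a good rule can guarantee. We study this question for the Preflow-Push (or push-relabel) Algorithm of Goldberg and Tarjan \cite{gt-88}, abbreviated PFP.

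Let $G=(N,A)$ be a network with $n$ nodes, $m$ arcs, capacities $\bm u\ge \bm 0$, a source $s$, and a sink $t$. The PFP moves through the set of \emph{preflows}, the solutions $\bm x\in\mathbb R^m$ of
\begin{equation*}
e(i):=\sum_{(j,i)\in A}x_{ji}-\sum_{(i,j)\in A}x_{ij}\ \ge\ 0\quad \forall i\in N\setminus\{s\},\qquad \bm 0\le \bm x\le \bm u .
\end{equation*}
Borgwardt and Morrison \cite[Section 4.1]{bm-23} represented the preflows as a face of their \emph{pseudoflow polyhedron} and proved that each push is a step of maximal length along a circuit. They identified the pivot rules behind three other network flows algorithms, and asked for one that replicates the PFP. Their viewpoint leads to a quantitative question: which of the circuit walks available to the PFP are short, and what must a pivot rule control in order to find one?

Every run has $O(n^2m)$ pushes, and first-in first-out selection of nodes gives $O(n^3)$ \cite{gt-88}. Cheriyan and Maheshwari \cite{cm-89} proved that selecting a node of highest label gives $O(n^2\sqrt m)$; see \cite{cm-99,t-94} for later proofs. They also showed that this bound is tight, and gave worst-case networks for several other rules, each tailored to its rule. To our knowledge, no rule for the unmodified algorithm has been shown to beat $O(n^2\sqrt m)$, and no lower bound has excluded a node selection rule with $O(nm)$ pushes.

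Better bounds have come from changing the operations. Dynamic trees move flow along a whole path at once \cite{gt-88}. Excess scaling stops pushes short of their maximal length \cite{ao-89,aot-89}, and its strongly polynomial version also contracts cycles and permits negative excess \cite{og-21}. The weighted variant in \cite{bbst-24} changes the admissible arcs and augments along paths. The max flow problem itself can be solved in $O(nm)$ time \cite{krt-94,o-13}, and for polynomially bounded integer capacities in almost-linear \cite{cklpps-22} and even near-linear expected time \cite{w-26}. We do not compete with these running times. Our subject is the textbook algorithm.

In this work, we improve on the highest-label bound by a polynomial factor, and prove that on sparse networks such an improvement requires a choice of arcs.

\subsection{Preliminaries}\label{sec:prelim}

We use the terminology of \cite{amo-93,gt-88}. Networks have no loops or parallel arcs, antiparallel arcs are allowed, and $n-1\le m\le n^2$. Each arc $(i,j)$ gives two \emph{residual arcs} that are \emph{reverses} of each other: a forward arc $(i,j)$ of residual capacity $u_{ij}-x_{ij}$ and a backward arc $(j,i)$ of residual capacity $x_{ij}$. We write $r(a)$ for the residual capacity of $a$ and call $a$ \emph{open} if $r(a)>0$.

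A node $i\ne s,t$ is \emph{active} if its \emph{excess} $e(i)$ is positive. Nonnegative integer \emph{labels} $d(i)$ are \emph{valid} if $d(t)=0$, $d(s)=n$, and $d(i)\le d(j)+1$ for all open arcs $(i,j)$. An open arc with $d(i)=d(j)+1$ is \emph{admissible}. Algorithm \ref{alg:pfp} states the PFP, with exact initial labels as in \cite{amo-93,bm-23}. A push along $a$ is \emph{saturating} if it sends $r(a)$ units. Any other push leaves its tail inactive.

\begin{algorithm}[t]
\caption{Generic Preflow-Push Algorithm}\label{alg:pfp}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a network $G=(N,A)$ with capacities $\bm u$, source $s$, sink $t$
\STATE Saturate the arcs leaving $s$ and put zero flow on all other arcs
\STATE Set $d(s)=n$; for $i\ne s$, let $d(i)$ be the smaller of $n$ and the distance from $i$ to $t$ along open arcs
\WHILE{there is an active node}
 \STATE Choose an active node $v$
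 \IF{an admissible arc leaves $v$}
  \STATE \emph{Push:} choose such an arc $a$ and send $\min\{e(v),r(a)\}$ units along it
 \ELSE
  \STATE \emph{Relabel:} set $d(v)=1+\min\{d(y):(v,y)\text{ is open}\}$
 \ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The following facts are the only outside results that our proofs use.

\begin{proposition}[\cite{gt-88}]\label{prop:gt}
In every run of the PFP, the labels remain valid and at most $2n-1$, and each relabel increases a label. In particular, the total increase of all labels is at most $2n^2$. There are at most $2nm$ saturating and $4n^2m$ nonsaturating pushes, and the run ends with a max flow.
\end{proposition}

We distinguish rules by the choices that they control.

\begin{definition}[Pivot Rule, Node Selection Rule]\label{def:rules}
A \emph{pivot rule} for the PFP is any way of making the choices in Lines 5 and 7 of Algorithm \ref{alg:pfp}. Suppose that the input contains, for each node, an ordered list of the residual arcs leaving it. A \emph{node selection rule} is a pivot rule that always pushes along the first admissible arc in the list of the chosen node.
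\end{definition}

The standard \emph{current-arc} implementation \cite{gt-88} chooses arcs in exactly this way. An inadmissible arc can become admissible only when its tail is relabeled, so a pointer into each list only has to move forward between relabels. All pointer movements and relabels together take $O(nm)$ time. Under this implementation, the first-in first-out, last-in first-out, highest-label, lowest-label, largest-excess, and wave rules are all node selection rules.

\subsection{Contributions and Outline}

In Section \ref{sec:upper}, we introduce the \emph{Anchored Sweep Rule} (Algorithm \ref{alg:asr}) and prove that it takes $O(n^{5/3}m^{2/3})$ pushes and time (Theorem \ref{thm:upper}). The rule scans the labels from top to bottom. When excess is stuck at a node, this node becomes an anchor, and whatever part of the excess fails to descend comes back to it (Lemma \ref{lem:drain}). As a result, excess survives a sweep only at nodes whose own label has risen by a prescribed amount $L$ (Lemma \ref{lem:sweep}). This costs $O(L)$ pushes for each saturating push and each unit of label increase (Lemma \ref{lem:cost}). In exchange, there are only $O(n^2/L^2)$ sweeps (Lemma \ref{lem:count}). The square in this denominator is the source of the improvement.

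Several ingredients have precedents. Sweeps go back to Karzanov's method and its wave form \cite{k-74,t-84}. A stack of active nodes appears in \cite{aot-89}, and searches of bounded depth appear in Goldberg's partial augment-relabel algorithm \cite{g-08}, whose bound is $O(n^2\sqrt m)$. Lemma \ref{lem:path} is the path argument used to bound price changes in cost scaling \cite{gt-90}. Galil \cite{g-80} reached the running time $O(n^{5/3}m^{2/3})$ by a different method, a blocking flow algorithm that replaces paths by shortcuts.

In Section \ref{sec:lower}, we construct sparse networks on which every node selection rule takes $\Omega(n^{5/2})$ pushes (Theorem \ref{thm:lower}). They repeatedly split the excess into $\Theta(\sqrt n)$ pieces and cannot continue until every piece has traveled its own path of length $\Theta(\sqrt n)$. The residual capacities needed for this are produced by the run itself. The two theorems separate pivot rules from node selection rules (Corollary \ref{cor:sep}). Section \ref{sec:conclusion} collects the questions that remain open.

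\section{The Anchored Sweep Rule}\label{sec:upper}

We first define the rule and establish its invariants. Then we bound the number of pushes in terms of the number of sweeps, and finally the number of sweeps.

\subsection{Formal Definition}

Fix an integer $K\ge1$ and let $L=3K$. Algorithm \ref{alg:asr} gives the rule in pseudocode. One execution of Lines 4--23 is a \emph{sweep}. One execution of Lines 6--21 is a \emph{drain} with \emph{anchor} $w$ and \emph{floor} $h$.

A drain follows the excess of its anchor depth-first, using a stack $S$. Each node $v\ne w$ on the stack has a \emph{return arc} $\rho(v)$, the reverse of the arc along which it was activated. A \emph{return push} (Line 12) takes precedence over a \emph{forward push} (Line 14). Flow is no longer followed once it drops below the floor, reaches $s$ or $t$, or joins a node that is already active (Line 15). The drain ends when all excess of the anchor has been disposed of in these ways, or when the label of the anchor has risen by at least $L$.

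\begin{algorithm}[t]
\caption{Preflow-Push with the Anchored Sweep Rule}\label{alg:asr}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a network as in Algorithm \ref{alg:pfp} and a parameter $L=3K$
\STATE Initialize $\bm x$ and $d$ as in Algorithm \ref{alg:pfp}
\WHILE{there is an active node}
 \FOR{$h=2n-1,2n-2,\dots,0$}
  \WHILE{there is an active node $w$ with $d(w)=h$}
   \STATE Set $S=(w)$
   \WHILE{$S$ is not empty}
    \STATE Let $v$ be the top node of $S$
    \IF{$v$ is inactive, or $v=w$ and $d(w)\ge h+L$}
     \STATE Remove $v$ from $S$
    \ELSIF{$v\ne w$ and $\rho(v)$ is admissible}
     \STATE Push along $\rho(v)$
    \ELSIF{there is an admissible arc $a=(v,y)$}
     \STATE Push along $a$
     \IF{this push changed $y$ from inactive to active, and $d(y)\ge h$}
      \STATE Put $y$ on top of $S$ and let $\rho(y)$ be the reverse of $a$
     \ENDIF
    \ELSE
     \STATE Relabel $v$
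    \ENDIF
   \ENDWHILE
  \ENDWHILE
 \ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

All pushes and relabels are as in Algorithm \ref{alg:pfp}. Hence this is a pivot rule for the PFP, and Proposition \ref{prop:gt} applies. We begin by showing that the excess on the stack can always go back the way it came.

\begin{lemma}\label{lem:drain}
In a drain with anchor $w$ and floor $h$, the following hold.
\begin{enumerate}
\item[(a)] Each push leaves a node whose label lies in $[h,h+L]$.
\item[(b)] Each return push leaves its tail inactive.
\item[(c)] At the end, $w$ is inactive or $d(w)\ge h+L$. Any other active node has label $h-1$, or was active with the same label at the start of the drain.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=(v_0,\dots,v_q)$ with $v_0=w$. All labels on the stack are at least $h$. We show by induction that the nodes on the stack are distinct and that, whenever $q\ge1$,
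\begin{gather}
h+L>d(v_0)\ge d(v_1)\ge\dots\ge d(v_{q-1})\ge d(v_q)-1,\label{eq:labels}\\
r(\rho(v_i))\ \ge\ e(v_i)+\dots+e(v_q)\qquad\text{for } 1\le i\le q.\label{eq:return}
\end{gather}
Removing the top node preserves these properties. If $q\ge1$ and $v_q$ is active, then $\rho(v_q)$ is open by \eqref{eq:return}. A relabel of $v_q$ therefore preserves \eqref{eq:labels}, by validity. By \eqref{eq:return}, a return push moves all of $e(v_q)$ to $v_{q-1}$. This gives (b), and it preserves \eqref{eq:return}: the sum for $i=q$ becomes zero and the other sums do not change.

Consider a forward push from $v_q$ to $y$. If $q=0$, then $d(v_0)<h+L$ by Line 9. If $q\ge1$, then $\rho(v_q)$ is open but not admissible, so $d(v_q)\le d(v_{q-1})$. In both cases $d(y)=d(v_q)-1$ is smaller than every label on the stack. Thus $y$ is not on the stack, and the push affects no existing return arc. If $y$ is not put on the stack, the sums in \eqref{eq:return} decrease. If it is, then $y$ had no excess before, so the old sums keep their values when $e(y)$ is included, and $r(\rho(y))$ is at least the amount pushed, which is $e(y)$. Also \eqref{eq:labels} holds for the longer stack. This completes the induction, and (a) follows.

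For (c), the statement on $w$ is Line 9. All other nodes are inactive when they leave the stack. A node that is active and not on the stack remains active and is never put on the stack, so its label does not change. If it was activated during the drain, it failed the test $d(y)\ge h$ after a push from a node of label at least $h$. Its label is then $h-1$.
\end{proof}

\begin{lemma}\label{lem:sweep}
A sweep contains at most $n$ drains. The label of each node that is active at the end of a sweep has risen by at least $L$ during that sweep.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:drain}(c), a drain with floor $h$ removes its anchor from the set of active nodes of label $h$ and adds no node to this set. Later floors in the sweep are smaller than the label of this anchor. So no node is an anchor twice.

We claim that between drains, every active node whose label exceeds the current value of $h$ has risen by at least $L$ in the sweep. There is no such node for $h=2n-1$. Drains preserve the claim by Lemma \ref{lem:drain}(c). So does a decrease of $h$, which takes place only when no active node has label $h$. At the end of the sweep, $h=0$ and no active node has label $0$, so the claim covers all active nodes.
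\end{proof}

\subsection{Number of Pushes}

Apart from one push, the work in a drain can be charged to saturating pushes and relabels.

\begin{lemma}\label{lem:cost}
A drain with $\sigma$ saturating pushes and total label increase $\lambda$ contains at most $1+(L+2)(\sigma+\lambda)$ pushes.
\end{lemma}

\begin{proof}
If $\lambda=0$, the anchor pushes only to nodes of label $h-1$, and no other node enters the stack. All pushes but the last are saturating, so there are at most $1+\sigma$.

Let $\lambda\ge1$. Cut the sequence of pushes in the drain into maximal \emph{chains} of consecutive pushes in which each push leaves the node that the previous one entered. From one push of a chain to the next, the label of the tail drops by one and then rises by any relabel in between. By Lemma \ref{lem:drain}(a), a chain during which labels rise by a total of $\lambda'$ has at most $L+1+\lambda'$ pushes.

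To count the chains, observe that if a push enters a node that is on the stack, or is put on it by this push, then the next push of the drain, if any, leaves that node. After a forward push, the node is active and on top. After a return push, the same holds once the sender has been removed, which happens at once by Lemma \ref{lem:drain}(b).

Now let a chain other than the first begin with a push $\pi$ out of $v$. Let $\pi'$ be the last earlier push of the drain that enters or leaves $v$. It exists, because the first push leaves the anchor and every other node gets on the stack through a push. For the same reason, $v$ has been on the stack ever since $\pi'$. If $\pi'$ entered $v$, then the push after it would leave $v$ and hence be $\pi$, so $\pi$ would not begin a chain. Thus $\pi'$ leaves $v$. Since $v$ is still active at $\pi$, the push $\pi'$ is saturating. Moreover, $\pi'$ determines $\pi$ as the next push out of $v$.

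So there are at most $\sigma+1\le\sigma+\lambda$ chains, and at most $(L+1)(\sigma+\lambda)+\lambda$ pushes.
\end{proof}

\subsection{Number of Sweeps}

A newly active node cannot have risen far on its own: the nodes through which its excess arrived must have risen too. The next lemma makes this precise. It holds for every pivot rule.

\begin{lemma}\label{lem:path}
Let $(\bm x,d)$ be a state of the PFP after initialization and let $(\bm x',d')$ be a later state. Suppose that $w$ is active in the second state but not in the first. Then there are distinct nodes $w=w_0,w_1,\dots,w_c$ such that $w_c$ is active in the first state and
\[
d(w_j)\le d(w)+j,\qquad d'(w_j)\ge d'(w)-j\qquad\text{for }0\le j\le c .
\]
\end{lemma}

\begin{proof}
Let $H$ consist of the forward residual arcs of all arcs with $x'_{ij}>x_{ij}$ and the backward residual arcs of all arcs with $x'_{ij}<x_{ij}$. Each arc of $H$ is open for $\bm x$, and its reverse is open for $\bm x'$.

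Let $W$ be the set of nodes that can reach $w$ in $H$, and let $e,e'$ be the excesses in the two states. No arc of $H$ enters $W$, so $\sum_{v\in W}(e'(v)-e(v))\le0$. As $e'(w)>e(w)$, some $v\in W$ has $e(v)>e'(v)$. The excesses of $s$ and $t$ never decrease after initialization. Hence $v\ne s,t$, and $v$ is active in the first state.

Take a simple path $v=w_c,\dots,w_0=w$ in $H$. Validity gives $d(w_{j+1})\le d(w_j)+1$ and $d'(w_j)\le d'(w_{j+1})+1$, which proves the claim.
\end{proof}

We apply this to pairs of sweeps that start with about the same lowest active label.

\begin{lemma}\label{lem:count}
There are at most $(2n/K+1)(n/K+1)$ sweeps.
\end{lemma}

\begin{proof}
Define the \emph{type} of a sweep to be $\lfloor\mu/K\rfloor$, where $\mu$ is the smallest label of an active node at its start. There are at most $2n/K+1$ types. It suffices to show that each type $\beta$ occurs at most $n/K+1$ times.

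Let $(\bm x,d)$ and $(\bm x',d')$ be the states at the start of an earlier and a later sweep of type $\beta$. Let $w$ be an active node of smallest label in the second state, so that
\[
\beta K\le d'(w)<(\beta+1)K .
\]
By Lemma \ref{lem:sweep}, the label of $w$ rose by at least $3K$ in the sweep that ended in this state. Labels never decrease, so $d(w)<(\beta-2)K$.

All active nodes in the first state have label at least $\beta K$. Hence $w$ is not among them, and Lemma \ref{lem:path} applies. From $\beta K\le d(w_c)\le d(w)+c$ we get $c>2K$. For $0\le j<K$,
\[
d(w_j)\ \le\ d(w)+j\ <\ (\beta-1)K\ \le\ d'(w)-j\ \le\ d'(w_j).
\]
Thus, between the starts of any two successive sweeps of type $\beta$, at least $K$ labels pass from below $(\beta-1)K$ to at least $(\beta-1)K$. Each node does so at most once in the whole run. There are therefore at most $n/K$ such pairs of sweeps.
\end{proof}

It remains to balance the two estimates.

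\begin{theorem}\label{thm:upper}
With the Anchored Sweep Rule and $K=\lceil (n^2/m)^{1/3}\rceil$, the Preflow-Push Algorithm finds a max flow in $O(n^{5/3}m^{2/3})$ pushes, for arbitrary nonnegative capacities. Its running time, at unit cost per addition, subtraction, or comparison of flow values, is also $O(n^{5/3}m^{2/3})$.
\end{theorem}

\begin{proof}
We have $K=\Theta((n^2/m)^{1/3})$ and $K\le n$. By Lemmas \ref{lem:sweep} and \ref{lem:count}, there are $O(n^3/K^2)$ drains. Summing Lemma \ref{lem:cost} over them and using Proposition \ref{prop:gt}, the number of pushes is at most
\[
O(n^3/K^2)+(3K+2)(2nm+2n^2)=O(n^3/K^2+Knm)=O(n^{5/3}m^{2/3}).
\]

For the running time, sort the active nodes into buckets by label at the start of each sweep, in time $O(n)$. During a drain with floor $h$, add newly active nodes of label $h-1$ to their bucket. By Lemma \ref{lem:drain}(c), this provides all anchors. A return arc is tested in constant time. Arcs for forward pushes are found by current-arc pointers, which remain correct because no push makes an arc admissible. Pointer movements and relabels take $O(nm)$ time in total. Each remaining step is charged to a push, a relabel, or the start of a drain.
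\end{proof}

By \cite[Section 4.1]{bm-23}, the run is a circuit walk in the pseudoflow polyhedron, with one step for each push and fewer than $n$ steps for the initialization. Theorem \ref{thm:upper} thus also bounds the length of this walk.

\section{A Lower Bound for All Node Selection Rules}\label{sec:lower}

The Anchored Sweep Rule departs from the current-arc implementation only in its preference for return arcs. We now show that some such departure is necessary. For each $k\ge2$, we build a network with $O(k^2)$ nodes and arcs on which every node selection rule performs at least $k^5$ pushes.

The basic step is a \emph{round}. An amount of flow is split into $k+1$ equal parts, and $k$ of them descend along disjoint paths of length $k$. All parts then meet at a node whose first admissible arc has room for exactly $k$ of them. Nothing overflows until the last part arrives, and the overflow starts the next round. So no order of the nodes can merge the trips of two rounds. We arrange $k^3$ rounds in $k^2$ \emph{periods} of $k$ rounds each. Every round needs smaller residual capacities than the one before, and there are too few arcs to supply them all in the input. Each period therefore begins by computing the residual capacities that it will use.

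\subsection{Construction}\label{sec:construction}

The network consists of the source, a \emph{machine}, and a \emph{ladder} leading to the sink. Each machine node $v$ has a fixed integer \emph{height} $\eta(v)\ge0$, and the heights of adjacent machine nodes differ by exactly one. Let $U$ be a large capacity, fixed below. There are two kinds of connections in the machine. An \emph{edge} is a pair of antiparallel arcs of capacity $U$. A \emph{register} $R$ is a single arc $(a_R,b_R)$ of capacity $U$ with $\eta(b_R)=\eta(a_R)+1$. The \emph{value} of $R$ is the flow on it, which is the residual capacity from $b_R$ to $a_R$.

\paragraph{Junctions.} We start with the following nodes and registers. All their nodes are distinct, and we call them \emph{junctions}.
\begin{itemize}
\item A \emph{collector} $z$ of height $0$, and a \emph{seed} $g$ and \emph{feet} $f_0,\dots,f_k$ of height $1$.
\item For $0\le i<k$, a register $T_i$ whose tail has height $1$.
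\item For $0\le i<k$, a block $B_i$ of registers $P_{i,1},\dots,P_{i,k},Q_{i,1},\dots,Q_{i,k+1}$ whose tails have height $k+2$. The block $B_k$ is empty.
\end{itemize}

\paragraph{Program.} The junctions are connected according to a sequence of \emph{instructions}, each with a start and an end junction:
\[
\begin{array}{l|ccccc}
 &\ \Visit(f_j)\ &\ \Read(g)\ &\ \Up(R)\ &\ \Down(R)\ &\ \Read(R)\\ \hline
\text{start}\ & f_j & g & a_R & b_R & b_R\\
\text{end} & f_j & g & b_R & a_R & b_R
\end{array}
\]
An instruction for a block stands for that instruction on each of its registers in turn. The \emph{program} has four parts.
\begin{enumerate}
\item $\Visit(f_0),\dots,\Visit(f_k)$.
\item $\Up(B_0)$, $\Read(g)$, $\Down(B_0)$.
\item For $i=0,\dots,k-1$:\\
$\Up(B_{i+1})$, $\Up(T_i)$, $\Read(Q_{i,1}),\dots,\Read(Q_{i,k})$, $\Down(T_i)$, $\Read(Q_{i,k+1})$, $\Down(B_{i+1})$.
\item For $i=k-1,\dots,0$ (\emph{round} $i$): $\Read(P_{i,1}),\dots,\Read(P_{i,k})$, $\Read(T_i)$.
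\end{enumerate}
Each register occurs exactly three times, in the order $\Up$, $\Down$, $\Read$.

\paragraph{Wires.} A \emph{wire} from a junction $\alpha$ to a junction $\omega$ is a path of edges with new inner nodes. Its heights increase from $\alpha$ to an inner node, the \emph{summit}, and then decrease to $\omega$. We add \emph{program wires} from $z$ to the start of the first instruction, from the end of each instruction to the start of the next, and from the end of the last instruction to $z$. We also add a \emph{feeder wire} from $f_j$ to $b_{T_i}$ for all $1\le j\le k$ and $0\le i<k$. The program wire ending at $f_j$ is called \emph{chute} $j$, and its summit has height $k+1$. Every other wire has its summit at height $\max\{\eta(\alpha),\eta(\omega)\}+1$.

Finally, an edge joins $f_0$ to $z$, and an edge joins each tail $a_R$ to the \emph{outlet} of $R$. The outlet of $T_i$ is $z$, that of $P_{i,j}$ is the summit of chute $j$, and that of $Q_{i,j}$ is the summit of chute $0$. This completes the machine.

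\paragraph{Source and Ladder.} The ladder has nodes $t=\ell_0,\ell_1,\dots,\ell_M$, where $M=2k^2+k+5$, and arcs $(\ell_i,\ell_{i-1})$ of capacity $U$. Set
\[
\gamma=k+1,\qquad C=\gamma^k+\sum_{i=0}^{k}\gamma^i,\qquad \delta_p=C^{\,k^2+1-p}\quad\text{for }1\le p\le k^2+1 .
\]
Each machine node $v$ has a \emph{unit arc} $(v,\ell_{\eta(v)})$ of capacity $1$. It also has an arc $(s,v)$, of capacity $1$ if $v\ne z$ and $1+C\delta_1$ if $v=z$. For $1\le p\le k^2$, the two \emph{exit arcs of period $p$} are
\[
(g,\ell_{2p+1})\text{ of capacity }\delta_p\qquad\text{and}\qquad(z,\ell_{2p})\text{ of capacity }(C-2)\delta_p .
\]
Let $U=6n^4(C\delta_1+n)$. A push moves at most $C\delta_1+n$ units, and there are fewer than $6n^4$ pushes by Proposition \ref{prop:gt}. So the flow on an arc of capacity $U$ never reaches that capacity.

\paragraph{Lists.} The list of $\ell_i$, $i\ge1$, begins with $(\ell_i,\ell_{i-1})$. The list of a machine node begins with its unit arc and continues as in Table \ref{tab:lists}. There, a wire stands for its inner node adjacent to the junction, and a neighbor across an edge stands for the forward residual arc to it. All remaining residual arcs follow in any order.

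\begin{table}[t]
\centering
\caption{The entries of the lists that follow the unit arc.}\label{tab:lists}
\begin{tabular}{l@{\qquad}p{0.54\textwidth}}
\hline
Node & Entries, in order\\ \hline
inner node, up to the summit inclusive & successor on the wire\\
inner node after the summit & predecessor on the wire, successor on the wire\\
$z$ & outgoing wire, exit arcs\\
$g$ & incoming wire, exit arcs, outgoing wire\\
$f_0$ & chute $0$, outgoing program wire, $z$\\
$f_j$, $j\ge1$ & chute $j$, outgoing program wire, feeder wires to $b_{T_{k-1}},\dots,b_{T_0}$\\
$a_R$ & wire before $\Up(R)$, $b_R$, wire after $\Down(R)$, outlet\\
$b_R$ & wire after $\Up(R)$, $a_R$, wire after $\Read(R)$\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:size}
The network has $\Theta(k^2)$ nodes and arcs. Its capacities are integers with $O(k^3\log k)$ bits. The initial labels are $d(\ell_i)=i$ on the ladder and $d(v)=\eta(v)+1$ in the machine.
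\end{lemma}

\begin{proof}
There are $\Theta(k^2)$ junctions and wires, and each wire has $O(k)$ inner nodes. A wire with more than three inner nodes is a program wire next to an instruction on a foot, the seed, or some $T_i$. There are only $O(k)$ of these. The source and ladder add $O(k^2)$ nodes and arcs. The bound on the capacities follows from $\log C=O(k\log k)$.

The stated labels are valid, so they are lower bounds on the distances to $t$. The unit arcs and the ladder provide paths of exactly these lengths.
\end{proof}

\subsection{Wires}

From now on, fix a run of an arbitrary node selection rule. The first arc of a ladder node is always admissible. Hence ladder nodes are never relabeled, and flow that enters the ladder goes to $t$. The first operation at a machine node, whenever it occurs, pushes exactly one unit along its unit arc, which then stays saturated. This cancels the one unit that the node received from $s$ and has no other effect on the machine. We disregard these units and the unit arcs.

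In period $p$, we call a machine node $v$ \emph{fresh} if $d(v)=\eta(v)+2p-1$ and \emph{raised} if $d(v)=\eta(v)+2p+1$. Heights are at most $k+4$. So for $p\le k^2$ these labels are at most $M<n=d(s)$, and residual arcs into $s$ play no role. As long as all machine nodes are fresh or raised and the exit arcs of earlier periods are saturated, we have the following three facts.
\begin{itemize}
\item An open arc within the machine is admissible if and only if it leads down between two fresh nodes, down between two raised nodes, or up from a raised node to a fresh node.
\item An open exit arc is admissible if and only if it belongs to period $p$ and its tail is raised.
\item A relabel of a fresh node $v$ makes it raised, provided that $v$ has an open arc to a node of label $d(v)+1$.
\end{itemize}
The first two follow by comparing labels. For the third, note that the labels at the ends of a machine arc or an exit arc have different parities, so a relabel cannot increase $d(v)$ by just one. In all relabels below, the required open arc leads to the node from which $v$ just received flow or, for $v=z$, into the outgoing wire.

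A wire transports one amount of flow from its start to its end, and is used up in doing so.

\begin{lemma}\label{lem:wire}
Suppose that a raised junction $\alpha$ pushes flow into a wire to $\omega$ whose inner nodes are fresh and inactive. Suppose that, while this flow is under way, no other flow enters these inner nodes and no raised node is relabeled. Assume that
\begin{enumerate}
\item[(i)] $\omega$ is raised, or
\item[(ii)] $\omega$ is fresh and inactive, has no fresh lower neighbor, receives no other flow, and has this wire as its first entry in Table \ref{tab:lists}.
\end{enumerate}
Then the flow moves without splitting until it is at $\omega$ and all nodes of the wire, including $\omega$, are raised. In case (i), it does not enter $\omega$ earlier.
\end{lemma}

\begin{proof}
An inner node before the summit has its raised predecessor as its only lower neighbor. So it is relabeled and then pushes to its fresh successor. In this way the flow reaches the summit.

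From there, the flow descends toward $\omega$ without relabels for as long as the next node is fresh. It stops at the last inner node in case (i) and at $\omega$ in case (ii). This node has no admissible arc and is relabeled. Unless it is the summit, it pushes to its first entry, its fresh predecessor. That node now has no fresh lower neighbor and does the same. So the flow climbs back to the summit, and every node on the way, including the summit, becomes raised.

The summit now pushes to its successor. At each later inner node, the arc to the predecessor leads up to a raised node and is inadmissible, while the arc to the successor is admissible. So the flow descends to $\omega$. All these pushes use forward arcs of capacity $U$ and move the whole amount.
\end{proof}

After this, we call the wire \emph{used}. The arcs from its two junctions into a used wire lead up to raised nodes, so they are inadmissible for the rest of the period.

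\subsection{Periods}

For $1\le p\le k^2+1$, call a state \emph{$p$-initial} if
\begin{itemize}
\item $d(v)=\eta(v)+2p-1$ for all machine nodes $v$, and all registers have value $0$;
\item the exit arcs of periods before $p$ are saturated, and all other exit arcs are empty;
\item $z$ has excess $C\delta_p$, and no other machine node has excess.
\end{itemize}
By Lemma \ref{lem:size}, the run begins in a $1$-initial state.

\begin{lemma}\label{lem:period}
Let $1\le p\le k^2$. From a $p$-initial state, every node selection rule reaches a $(p+1)$-initial state, and performs at least $k^3$ nonsaturating pushes on the way.
\end{lemma}

\begin{proof}
We measure flow in multiples of $\delta_p$; all amounts below are then integers. The proof is an induction over the operations. In each state that arises, we identify the next operation of every active machine node, so it does not matter which node is chosen. None of these operations relabels a raised node.

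At first, $z$ has no admissible arc. It becomes raised and pushes its $C$ units into chute $0$. We call this flow the \emph{carrier}. It will follow the program, leaving some flow behind at each $\Read$.

\emph{Part 1.} The carrier is the only flow in the machine. By Lemma \ref{lem:wire}(ii), it uses chute $j$ and raises $f_j$, which sends it into the outgoing program wire, for $j=0,\dots,k$. From then on all outlets are raised. Any flow that arrives at the summit of chute $j$ descends to $f_j$ without relabels, as in the last step of the proof of Lemma \ref{lem:wire}. The foot $f_0$ passes it to $z$. A foot $f_j$ with $j\ge1$ passes it into its first unused feeder wire.

\emph{Effect of the instructions.} Suppose that the carrier has size $X$ and meets no other flow. It reaches the start of $\Read(g)$ or $\Up(R)$ by case (ii) of Lemma \ref{lem:wire}, because $g$ has no lower neighbor and the only lower neighbor of $a_R$ is its outlet. It reaches the start of $\Down(R)$ or $\Read(R)$ by case (i). Table \ref{tab:lists} then gives the following behavior.
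\begin{itemize}
\item $\Read(g)$, with $X>1$: one unit saturates the exit arc of $g$ for period $p$, and $X-1$ units enter the next wire.
\item $\Up(R)$: the tail $a_R$ pushes the carrier to the fresh node $b_R$, so $R$ gets the value $X$. Then $b_R$ becomes raised and sends the carrier into the next wire.
\item $\Down(R)$, with $R$ of value $V>X$: the first wire of $b_R$ is used, so the carrier goes to $a_R$ and leaves the value $V-X$. The first two entries of $a_R$ are inadmissible, so the carrier enters the next wire. From then on, $a_R$ sends all flow that it receives to its outlet.
\item $\Read(R)$, with $R$ of value $0<V<X$: a saturating push sends $V$ units to $a_R$ and leaves the value $0$. The remaining $X-V$ units enter the next wire as the carrier.
\end{itemize}
In particular, the value of $R$ after $\Down(R)$ is the amount that the carrier has lost since $\Up(R)$.

\emph{Waste.} Call flow \emph{waste} if it reaches $a_R$ after $\Down(R)$ is complete, where $R$ is some $Q_{i,j}$ or $T_i$. Waste moves to $z$, either directly or down chute $0$ and through $f_0$. On its way from $a_R$, it causes no relabel and crosses no register. Apart from $z$, it visits only nodes that no flow other than waste enters again in this period.

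The collector sends whatever it receives along its exit arc for period $p$, until $C-2$ units have passed. After $\Read(g)$ there are $C-1$ units in the machine. By integrality, $z$ cannot be active with this exit arc saturated until it has received \emph{all} of them. Until then, the timing of the operations on waste has no effect on the remaining flow.

\emph{Parts 2 and 3.} Part 2 gives each register of $B_0$ the value $1$. Suppose that the registers of $B_i$ have value $\gamma^i$. In iteration $i$ of Part 3, the carrier loses $k\gamma^i$ between $\Up(T_i)$ and $\Down(T_i)$, and $(k+1)\gamma^i$ between $\Up(B_{i+1})$ and $\Down(B_{i+1})$. So $T_i$ gets the value $k\gamma^i$, and the registers of $B_{i+1}$ get the value $\gamma^{i+1}$. At the end of Part 3, the carrier has size
\[
C-1-\sum_{i=0}^{k-1}\gamma^{i+1}=\gamma^k .
\]
This is positive, so $V<X$ held at every $\Read$. There is a $\Read$ between each $\Up(R)$ and $\Down(R)$, so $V>X$ held at every $\Down$.

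\emph{Part 4.} We show by induction that round $i$ begins with a carrier of size $\gamma^{i+1}$, with only waste elsewhere in the machine, and with exactly the feeder wires to $b_{T_{k-1}},\dots,b_{T_{i+1}}$ used. This holds for $i=k-1$.

For $1\le j\le k$, the instruction $\Read(P_{i,j})$ splits off a \emph{piece} of size $\gamma^i$. This piece goes to the summit of chute $j$, descends to $f_j$, and enters the feeder wire to $b_{T_i}$. After these $k$ instructions, the carrier has size $\gamma^{i+1}-k\gamma^i=\gamma^i$ and enters the program wire to $b_{T_i}$. Once split, the $k$ pieces and the carrier have disjoint routes up to $b_{T_i}$. So each of them behaves as described regardless of the timing, and Lemma \ref{lem:wire}(i) brings it to $b_{T_i}$.

The node $b_{T_i}$ sends all it receives to $a_{T_i}$, as waste, for as long as $T_i$ has positive value. This value starts at $k\gamma^i$, which is enough for any $k$ of the $k+1$ arrivals. Hence $b_{T_i}$ pushes along no other arc until all of them have arrived and $T_i$ has value $0$. It then sends the remaining $\gamma^i$ units into the wire after $\Read(T_i)$, and we take these as the new carrier. This completes the induction.

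Each piece makes $k$ nonsaturating pushes from the summit of its chute to the foot, and it does so before the next round begins. The $k$ rounds thus contain at least $k\cdot k\cdot k$ distinct such pushes.

\emph{End of the period.} The last carrier, of size $1$, reaches $z$ by Lemma \ref{lem:wire}(i). The run is finite and does not stop while a node is active, so $z$ eventually receives all $C-1$ units and saturates its exit arc. At that point all wires are used, all junctions are raised, and all registers have value $0$. The collector is left with one unit, that is, with excess $\delta_p=C\delta_{p+1}$. The state is $(p+1)$-initial.
\end{proof}

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$, there is a network with $n$ nodes, $O(n)$ arcs, integer capacities of $O(n^{3/2}\log n)$ bits, and ordered arc lists, on which every run of the Preflow-Push Algorithm under a node selection rule performs $\Omega(n^{5/2})$ nonsaturating pushes.
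\end{theorem}

\begin{proof}
Take the largest $k$ for which the construction has at most $n$ nodes, and lengthen the ladder to obtain exactly $n$. By Lemma \ref{lem:size}, $k=\Theta(\sqrt n)$, and the network has the stated size. Applying Lemma \ref{lem:period} for $p=1,\dots,k^2$ gives at least $k^5=\Omega(n^{5/2})$ nonsaturating pushes.
\end{proof}

The network does not depend on the rule, and the bound holds for each individual run. It therefore also applies to rules that are randomized, that know a max flow and a min cut in advance, or that search through all possible orders of the nodes. Together with Theorem \ref{thm:upper} and the $O(n^2\sqrt m)$ bound of \cite{cm-89}, we obtain the following separation.

\begin{corollary}\label{cor:sep}
On networks with $m=O(n)$ arcs, the best worst-case number of pushes of a node selection rule is $\Theta(n^{5/2})$, and the highest-label rule attains it. There is a pivot rule that needs only $O(n^{7/3})$ pushes.
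\end{corollary}

\section{Conclusion and Outlook}\label{sec:conclusion}

The two choices in the Preflow-Push Algorithm have different strengths. On sparse networks, the highest-label rule already gets the most out of the choice of nodes. A simple choice of arcs, combined with sweeps, gives a better bound at every density $m=o(n^2)$, and keeps every push a circuit step of maximal length.

We do not know whether Theorem \ref{thm:upper} is optimal among all pivot rules. In particular, it is open whether some rule needs only $O(nm\log^{O(1)}n)$ pushes. The Anchored Sweep Rule never looks ahead, and Lemma \ref{lem:count} uses the label increases along only one of the paths that supplied an anchor. A rule that could tell which excess will come back might be able to leave the rest in place.

Theorem \ref{thm:lower} uses exact initial labels, adversarially ordered lists, and exponentially large capacities, and it matches the highest-label bound only for $m=O(n)$. We leave open whether it extends to $\Omega(n^2\sqrt m)$ at all densities, to polynomially bounded capacities, to randomly permuted lists as in \cite{ch-95}, or to runs with global relabeling. For min-cost flow problems, Lemma \ref{lem:path} has a counterpart in cost scaling \cite{gt-90}, but prices do not bound the length of an admissible path as labels do in Lemma \ref{lem:cost}. A substitute for that lemma would be the first step toward a similar improvement in that setting.

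\end{document}
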